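\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\head}[1]{\vskip 0.15cm\noindent{\bf #1}}

\begin{document}

\title{Identifiability of Non-Flat Exponential Family\\Mixtures Outside Finitely Many Resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filtering noisy labels with a mixture model presupposes that the mixture determines its components. For two Beta components this is known to hold unless both shape parameters differ by integers. We show that a criterion of this form governs a very large class of models. Call a $d$-parameter exponential family \emph{non-flat} if the support of its sufficient statistic is not covered by finitely many hyperplanes. The data may be discrete or continuous, and no smoothness is assumed. For every non-flat family and every $k$ there is a \emph{finite} set of vectors, the resonances, with the following property: a $k$-component mixture is identifiable among mixtures of at most $k$ components, whatever its weights, unless two of its natural parameters differ by a resonance. The number of resonances is bounded in terms of $k$ and $d$ alone. For a flat family, not even a countable set serves for all $k$. Two-component Beta mixtures have exactly 14 resonances. We also determine minimax Wasserstein rates on compact parameter sets with non-empty interior. The rate is $n^{-1/(4k-2)}$ for every family with algebraically independent statistics, provided the set avoids finitely many differences. It is the same for Beta mixtures on any such set, if parameters are taken modulo $\Z^2$. For Gamma mixtures with $k\ge2$, on a box whose shape side has length at least $4k-6$, resonance slows it to $n^{-1/(8k-6)}$.
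\end{abstract}

\section{Introduction}

A common way of handling corrupted annotations is to give each training example a score, fit a mixture to the scores, and discard or down-weight the examples assigned to the noise component. Beta mixtures have been used in this way for per-sample losses~\cite{arazo} and, in the Beta-SOD method of Ahmad, Murphy and Krylov~\cite{amk}, for cosine similarities in object re-identification. The fitted weights are read as noise rates. This reading requires {\it identifiability}: the observed distribution must determine the weights and the components.

For Beta mixtures identifiability can fail~\cite{ahmad82}. It is shown in~\cite{amk}, using the poles of the Mellin transform, that a two-component mixture is nevertheless identifiable if the difference of its parameter vectors lies outside $\Z^2$. This criterion has an unusual form. It ignores the weights, it depends only on a difference of parameters, and it excludes only countably many differences. Its proof appears to rest on special properties of the Gamma function.

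The result raises two questions. First, which other score models come with such a guarantee, and for how many components? A practitioner may truncate the scores, transform them, count them, or add sufficient statistics, and would like to know whether a new proof is needed each time. Second, does identifiability make estimation easy? Gamma mixtures are always identifiable and Beta mixtures are not, so one might expect the former to be the safer choice.

In this paper we answer the first question for exponential families. A criterion of the above form exists for all numbers of components if and only if the family is {\it non-flat}, meaning that finitely many hyperplanes do not cover the support of its sufficient statistic. Moreover, for a fixed number of components only finitely many differences have to be excluded. We call them {\it resonances}. We then use the same structure to compute optimal rates, and find that the answer to the second question is negative.

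Our results are the following.
\begin{itemize}
\item For every non-flat $d$-parameter family, a $k$-component mixture is identifiable among mixtures of at most $k$ components unless two of its natural parameters differ by one of at most $N(k,d)$ vectors. The bound does not depend on the family, and the vectors for all $k$ lie in one finitely generated group (Theorem~\ref{th:main}). For flat families no countable set serves for all $k$ (Theorem~\ref{th:flat}).

\item For two Beta components the lattice $\Z^2$ of~\cite{amk} can be replaced by 14 vectors, and none of these can be omitted (Theorem~\ref{th:beta}).

\item If the sufficient statistics are algebraically independent, the minimax Wasserstein rate from $n$ samples is $n^{-1/(4k-2)}$ on every compact parameter set that has non-empty interior and avoids finitely many differences. For Beta mixtures no difference needs to be avoided if parameters are taken modulo $\Z^2$ (Theorem~\ref{th:rate}).

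\item For Gamma mixtures on a compact box the minimax rate is $n^{-1/(4k-2)}$ if the shape side is shorter than $1$, but $n^{-1/(8k-6)}$ if $k\ge2$ and that side has length at least $4k-6$ (Theorem~\ref{th:rate}).
\end{itemize}

\section{Related work on finite mixtures}
\label{sec:SOA}

Teicher~\cite{teicher} proved identifiability of finite Gaussian and Gamma mixtures. Yakowitz and Spragins~\cite{ys} showed that identifiability of all finite mixtures is equivalent to linear independence of the family. For exponential families, Barndorff-Nielsen~\cite{bn} gave sufficient conditions, which cover statistics whose support contains an open set, and Kent~\cite{kent} treated families of directional distributions. When the statistic has more coordinates than the observation, its support is typically a curve or a thinner set, and the known results proceed family by family. The closest to ours are~\cite{amk} and the work of Nguyen and Gupta~\cite{ng}. The latter prove that linear relations among Dirichlet densities split along classes of parameters modulo the integer lattice. Lemma~\ref{lem:split} below is the analogue of that fact for a general family.

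A second line of work studies {\it generic} identifiability, for example in latent class models~\cite{amr} and for secant varieties~\cite{mm,bc}. It asserts that the exceptional parameters form a small set. Our statement is of a different kind: it locates the exceptions in finitely many pairwise coincidences, for all weights at once.

Heinrich and Kahn~\cite{hk} obtained the minimax rate $n^{-1/(4k-2)}$ for one-parameter kernels under a high-order linear independence hypothesis. Moment-based and multivariate versions appear in~\cite{wy,doss,wei}. In Theorem~\ref{th:rate}(a), the new point is that such a hypothesis holds automatically away from finitely many differences. Two Gaussian components with unknown variances have the slower exponent $1/12$~\cite{hp}. Ho and Nguyen~\cite{hn} discovered that Gamma mixtures degenerate when shapes differ by one, and proved lower bounds in Wasserstein distances of higher order. To our knowledge the optimal rate in $W_1$ was not known.

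Our proofs borrow three ideas. Minimizing transcendence degree minus rank is standard in the model theory of exponentiation~\cite{zilber}. Passing from countable to finite by o-minimality, in combination with Ax's theorem, follows Kirby and Zilber~\cite{kz}. The count of sign changes in Lemma~\ref{lem:stab} is a quantitative form of the Rolle argument from Birkhoff interpolation~\cite{as}.

\section{Exponential family mixtures}
\label{sec:model}

We describe an observation by its sufficient statistic $x\in\R^d$. Its density with respect to a Borel measure $\mu$ is
\begin{equation}
f(x;\theta)=e^{\theta\cdot x-\psi(\theta)},\qquad \theta\in\Theta=\{\psi<\infty\}.
\end{equation}
We assume that $\Theta$ has non-empty interior, and write $S$ for the support of $\mu$. A mixing measure $G=\sum_{j=1}^kw_j\delta_{\theta_j}$ has distinct atoms $\theta_j\in\Theta$ and positive weights with sum $1$. It defines the mixture $f_G=\sum_jw_jf(\cdot;\theta_j)$. By sufficiency, nothing is lost by working with $x$. By continuity, two mixtures have the same law exactly when their densities agree on $S$.

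We call a mixing measure $G$ with $k$ atoms {\it identifiable} if no other mixing measure with at most $k$ atoms has the same mixture. The restriction on the competitor is needed, since every Beta density is a mixture of two others.

\head{Non-flat families.}
The family is {\it non-flat} if $S$ is not contained in a finite union of affine hyperplanes. Its statistics are {\it algebraically independent} if no non-zero polynomial vanishes on $S$. The second property implies the first. Our main examples are
\begin{align*}
\text{Beta:}&\quad x=(\log y,\log(1-y)), && 0<y<1,\\
\text{Gamma:}&\quad x=(\log y,-y), && y>0,
\end{align*}
where $\mu$ is the image of $dy/(y(1-y))$ and of $dy/y$, respectively. Then $\theta=(a,b)$ is the usual pair of shapes, or the shape and the rate. For $d=2$, any family whose support contains infinitely many points of a strictly convex curve is non-flat. This includes truncated Beta families and the discrete Conway--Maxwell--Poisson family, for which $x=(y,\log y!)$. A family is flat if, for instance, one of its statistics takes finitely many values.

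\head{Exponential polynomials.}
These are the functions
\begin{equation}
F(x)=\sum_{j=1}^sP_j(x)e^{\theta_j\cdot x}
\label{eq:exppoly}
\end{equation}
with distinct $\theta_j\in\R^d$ and real polynomials $P_j$. Let $\mathcal E_{t,q}$ be the set of those with $s\le t$ and all $\deg P_j\le q$.

\head{Tools.}
``Definable'' will mean definable, with real parameters, in the real field with the exponential and the restricted analytic functions. In particular, a set described by a first-order formula built from polynomials and $\exp$ is definable, and $\mathcal E_{t,q}$ is a definable family. We use two published results.

\vskip 0.1cm\noindent
(T1) {\it O-minimality}~\cite{wilkie,dm,dries}. Every definable set is a finite union of analytic cells. These are connected definable analytic submanifolds, and a non-empty fibre of an analytic cell over its initial coordinates is again an analytic cell. Consequently a countable definable set is finite, and the finite members of a definable family have bounded cardinality. Every definable family of sets has finite VC dimension.

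\vskip 0.1cm\noindent
(T2) {\it Ax's theorem}~\cite[Thm.~3]{ax}, in a weak form. Let $\phi_1,\dots,\phi_m$ be real analytic functions on a connected open subset of a Euclidean space, linearly independent over $\Q$ modulo constants. Then $\R(\phi_1,\dots,\phi_m,e^{\phi_1},\dots,e^{\phi_m})$ has transcendence degree at least $m$ over $\R$.

\section{Identifiability of non-flat mixtures}
\label{sec:ident}

The goal of this section is Theorem~\ref{th:main}. We first replace the arbitrary set $S$ by an analytic manifold. We then show that identities on this manifold respect a finitely generated group, and finally that only finitely many elements of the group occur in identities of bounded size.

\begin{lemma}\label{lem:cells}
The common zero set of any collection $\mathcal F$ of exponential polynomials is a finite union of analytic cells. If $\mathcal F\subset\mathcal E_{t,q}$, the cells can be taken from one definable family that depends only on $d,t,q$.
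\end{lemma}

\begin{IEEEproof}
Start with the single cell $\R^d$ and repeat the following step. If all members of $\mathcal F$ vanish on a current cell $C$, keep $C$. Otherwise choose $F\in\mathcal F$ that does not vanish identically on $C$, and replace $C$ by the cells of a decomposition of $C\cap\{F=0\}$. These have smaller dimension, because $C$ is connected and $F$ is analytic. The current cells always cover the common zero set. After at most $d+1$ rounds every remaining cell is kept, so their union equals that set.

For the second claim, suppose that the current cells belong to a definable family $(C_\xi)$. Decompose once the definable set
\[
\{(\xi,F,x):F\in\mathcal E_{t,q},\ x\in C_\xi,\ F(x)=0\},
\]
and use the fibres of its cells in the next round. These fibres, together with $(C_\xi)$, again form a definable family, which does not depend on $\mathcal F$.
\end{IEEEproof}

Now let the family be non-flat, and apply Lemma~\ref{lem:cells} to all exponential polynomials that vanish on $S$. The resulting cells cover $S$, so one of them lies in no hyperplane. We fix such a cell $M$. Thus
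\begin{equation}
F|_S=0\quad\Longrightarrow\quad F|_M=0
\label{eq:transfer}
\end{equation}
for every exponential polynomial $F$. If the statistics are algebraically independent, we choose $M$ so that no non-zero polynomial vanishes on it. This is possible because otherwise a product of polynomials, one for each cell, would vanish on $S$.

\begin{lemma}\label{lem:split}
There is a finitely generated group $\Lambda\subset\R^d$ with the following property. If the sum in Eq.~\ref{eq:exppoly} vanishes on $M$, then so does its subsum over each coset of $\Lambda$.
\end{lemma}

\begin{IEEEproof}
An analytic identity on a connected chart of $M$ extends to $M$. We therefore work in the fraction field $\mathcal M$ of the analytic functions on one such chart. An element of $\mathcal M$ that is algebraic over $\R$ is a real constant, as one sees by differentiating its minimal equation. Write $u_\theta=e^{\theta\cdot x}\in\mathcal M$. Since $M$ lies in no hyperplane, $\theta\cdot x$ is non-constant for $\theta\ne0$.

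{\it Choice of the group.} For a finitely generated group $\Gamma\subset\R^d$, put
\[
K_\Gamma=\R(x_1,\dots,x_d,\ u_\gamma:\gamma\in\Gamma).
\]
By (T2), the integer $\operatorname{trdeg}_\R K_\Gamma-\operatorname{rank}\Gamma$ is non-negative. Choose $\Gamma$ to minimize it, and put $K=K_\Gamma$. Minimality has the following consequence.

\vskip 0.1cm\noindent
$(*)$ If $\eta_1,\dots,\eta_m$ are $\Q$-linearly independent modulo $\Q\Gamma$, then $u_{\eta_1},\dots,u_{\eta_m}$ are algebraically independent over $K$.
\vskip 0.1cm

Define $\Lambda=\{\theta:u_\theta\in K\}$. By $(*)$ we have $\Lambda\subset\Q\Gamma$, so $\Lambda$ has finite rank. The map $\theta\mapsto u_\theta$ embeds $\Lambda$ in $K^*/\R^*$. The field $K$ is finitely generated over $\R$, and $\R$ is algebraically closed in it. Hence taking divisors on a normal projective model of $K$ embeds $K^*/\R^*$ in a free abelian group. So $\Lambda$ is free of finite rank.

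{\it Independence of the cosets.} The subsum of Eq.~\ref{eq:exppoly} over the coset of $\theta$ lies in $Ku_\theta$. It therefore suffices to prove that exponentials from distinct cosets are linearly independent over $K$. Suppose not, and take a shortest relation
\[
\sum_{j=1}^sg_ju_{\theta_j}=0,\qquad g_j\in K^*.
\]
We may assume that $g_1=1$ and $\theta_1=0$. Then $s\ge2$ and $\theta_2\notin\Lambda$.

The classes of the $\theta_j$ modulo $\Q\Gamma$ generate a free abelian group. Lift a basis of it to $\eta_1,\dots,\eta_m$. Each $u_{\theta_j}$ is a Laurent monomial in the $u_{\eta_i}$ times an element algebraic over $K$. By $(*)$, the terms with trivial monomial sum to zero. Since the relation is shortest, these are all the terms. Hence there is an integer $N\ge1$ with $u_{\theta_j}^N\in K$ for every $j$.

Let $D$ be any $\R$-derivation of $K$, extended to the finite extension generated by the $u_{\theta_j}$. Then
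\[
\frac{Du_{\theta_j}}{u_{\theta_j}}=\frac{D(u_{\theta_j}^N)}{Nu_{\theta_j}^N}\in K .
\]
Applying $D$ to the relation removes its first term and leaves a shorter relation over $K$. All its coefficients must vanish, so $D(g_2u_{\theta_2})=0$. Thus $(g_2u_{\theta_2})^N\in K$ is killed by every $\R$-derivation of $K$, and is therefore algebraic over $\R$. It follows that $g_2u_{\theta_2}$ is a real constant. Then $\theta_2\in\Lambda$, a contradiction.
\end{IEEEproof}

The group $\Lambda$ need not be discrete. On the curve $e^{x_1}+e^{\sqrt2x_1}+e^{x_2}=1$ it contains $(1,0)$ and $(\sqrt2,0)$. Finiteness therefore requires a separate argument.

Call the sum in Eq.~\ref{eq:exppoly} a {\it minimal relation} on a set if it vanishes there and no non-empty proper subsum does. Every sum that vanishes on the set can be partitioned into minimal relations. Let $R_{t,q}$ be the set of all differences $\theta_i-\theta_j$, $i\ne j$, that occur in minimal relations on $M$ belonging to $\mathcal E_{t,q}$.

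\begin{lemma}\label{lem:finite}
The set $R_{t,q}$ is a finite subset of $\Lambda\setminus\{0\}$. Its cardinality is bounded in terms of $d,t,q$ alone.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:split}, a minimal relation lies in one coset of $\Lambda$. So $R_{t,q}\subset\Lambda\setminus\{0\}$, and $R_{t,q}$ is countable.

Apply Lemma~\ref{lem:cells} to the members of $\mathcal E_{t,q}$ that vanish on $M$. Finitely many cells, all from a definable family $(C_\xi)$ depending only on $d,t,q$, then cover $M$. For one of these cells $C$, the set $C\cap M$ is dense in a non-empty open subset of $M$. By analyticity, a member of $\mathcal E_{t,q}$ that vanishes on $C$ also vanishes on $M$. The converse holds by construction. So $M$ and $C$ have the same minimal relations in $\mathcal E_{t,q}$.

The statement that a vector is a difference of two exponents in a minimal relation on $C_\xi$ from $\mathcal E_{t,q}$ is a first-order condition on the vector and on $\xi$. Hence $R_{t,q}$ is a countable member of a definable family that depends only on $d,t,q$. The claim follows from (T1).
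\end{IEEEproof}

\begin{theorem}\label{th:main}
Consider a non-flat $d$-parameter exponential family. There are a finitely generated group $\Lambda\subset\R^d$ and finite sets $R_k\subset\Lambda\setminus\{0\}$, $k\ge1$, such that every mixing measure with $k$ atoms, no two of which differ by an element of $R_k$, is identifiable. Moreover $|R_k|\le N(k,d)$, where $N(k,d)$ does not depend on the family.
\end{theorem}

\begin{IEEEproof}
Take $R_k=R_{2k,0}$. Let $G$ be as in the statement, and let $G'$ have at most $k$ atoms with $f_{G'}=f_G$ on $S$. By Eq.~\ref{eq:transfer}, the sum
\[
\sum_\theta(G-G')(\{\theta\})\,e^{-\psi(\theta)}e^{\theta\cdot x}\in\mathcal E_{2k,0}
\]
vanishes on $M$. Partition its non-zero terms into $b$ minimal relations.

Each of these has at least three terms, since a relation with two terms would put $M$ in a hyperplane. Each has a positive coefficient, and hence contains an atom of $G$. It contains only one atom of $G$, by the hypothesis on differences. So it contains at least two atoms of $G'$ that are not atoms of $G$. The $k-b$ atoms of $G$ that appear in no relation are also atoms of $G'$. Therefore $G'$ has at least $(k-b)+2b$ atoms. This forces $b=0$, that is, $G'=G$.
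\end{IEEEproof}

Thus the non-identifiable tuples $(\theta_1,\dots,\theta_k)$ lie in finitely many affine subspaces of codimension $d$. In particular, the identifiable tuples contain an open set of full measure. Also, every $k$-component mixture whose atoms are sufficiently close to one another is identifiable.

The hypothesis of Theorem~\ref{th:main} cannot be weakened.

\begin{theorem}\label{th:flat}
Suppose that $S$ is covered by $m$ hyperplanes, and let $R\subset\R^d$ be countable. Then there is a non-identifiable mixing measure with $2^{m-1}$ atoms, no two of which differ by an element of $R$.
\end{theorem}

\begin{IEEEproof}
Let the hyperplanes be $\{h_i\cdot x=c_i\}$, and let $\theta_0$ be an interior point of $\Theta$. For all real $s_i$,
\[
e^{\theta_0\cdot x}\prod_{i=1}^m\bigl(1-e^{s_i(h_i\cdot x-c_i)}\bigr)=0\quad\text{on }S.
\]
For almost every $s$, all vectors $\sum_i\epsilon_is_ih_i$ with $0\ne\epsilon\in\{-1,0,1\}^m$ avoid $R\cup\{0\}$. Take such an $s$ close to $0$ and expand the product. We obtain $2^{m-1}$ positive and $2^{m-1}$ negative terms, with distinct exponents in $\Theta$. The two parts have the same integral, so after normalization they are equal mixtures.
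\end{IEEEproof}

\section{Resonances of Beta and Gamma mixtures}
\label{sec:beta}

For the two families of Sec.~\ref{sec:model}, the splitting can be made explicit. The case of constant coefficients in part (a) is contained in~\cite[Lemma~16]{ng}.

\begin{lemma}\label{lem:mono}
Suppose that the sum in Eq.~\ref{eq:exppoly} vanishes on $S$, and write $\theta_j=(a_j,b_j)$.

(a) In the Beta family, fix a class of parameters modulo $\Z^2$ and a monomial in $x$. If $c_j$ is the coefficient of that monomial in $P_j$, then $\sum c_jy^{a_j}(1-y)^{b_j}=0$, the sum being taken over the class.

(b) In the Gamma family, if the $\theta_j$ are distinct modulo $\Z\times\{0\}$, then all $P_j$ are zero.
\end{lemma}

\begin{IEEEproof}
(a) Fix $y$, and continue the identity analytically $m_1$ times around $0$ and $m_2$ times around $1$. For every $m\in\Z^2$ this gives
\[
\sum_jP_j(x+2\pi im)\,e^{2\pi i\theta_j\cdot m}\,y^{a_j}(1-y)^{b_j}=0 .
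\]
Distinct characters of $\Z^2$ are linearly independent over the polynomials in $m$. Hence, for each class, $\sum P_j(\cdot)\,y^{a_j}(1-y)^{b_j}$ is the zero polynomial.

(b) Continuation around $0$ separates, in the same way, the classes of $a_j$ modulo $\Z$ and the powers of $x_1$. What remains are identities $\sum p_j(y)y^{a_j}e^{-b_jy}=0$, with polynomials $p_j$ and distinct $b_j$. Letting $y\to\infty$ shows that each $p_j$ is zero.
\end{IEEEproof}

We can now sharpen the criterion of~\cite{amk}. Identities of the kind listed in the proof are also studied in the theory of monomial maps between spheres~\cite{dkr}.

\begin{theorem}\label{th:beta}
A Beta mixing measure with two atoms is identifiable unless their difference is, up to sign, one of
\[
(1,0),\ (0,1),\ (1,-1),\ (2,0),\ (0,2),\ (2,-1),\ (1,-2).
\]
Each of these differences occurs in a non-identifiable mixture.
\end{theorem}

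\begin{IEEEproof}
Let $f_G=f_{G'}$ with $G'\neq G$, where $G'$ has at most two atoms. A relation has at least three terms. So $G-G'$ has three or four atoms, including both atoms of $G$, and they form a minimal relation. By Lemma~\ref{lem:mono}(a), they lie in one class modulo $\Z^2$.

Put $X=y$, $Y=1-y$ and $Z=-1$. After removing a common factor, we may write the relation as a form of degree $D$ with three or four monomials, divisible by no variable, that vanishes on the line $X+Y+Z=0$. Two observations apply to each variable.

First, at least two monomials are free of $X$, as we see by setting $X=0$. Second, if exactly two are, their sum is $Y^pZ^q(\alpha Y^e+\beta Z^e)$ with $e\ge1$. On the line this sum has a simple zero at $X=0$. Hence some other monomial contains $X$ exactly to the first power.

By the first observation there are at least six pairs consisting of a monomial and a variable missing from it. With three monomials, all are pure powers, and so $D=1$. With four, $D\ge2$ and at least two are pure powers. Up to a permutation of the variables there are three cases.
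\begin{itemize}
\item The only pure powers are $X^D$ and $Y^D$. The other monomials are then $X^jZ^{D-j}$ and $Y^iZ^{D-i}$. The second observation gives $i=j=1$ and then $D=2$.
\item There are three pure powers, and the fourth monomial is free of $Z$. Then $(X+Y)^D$ has three terms, so $D=2$.
\item There are three pure powers, and the fourth monomial contains all variables. By the second observation it is $XYZ$.
\end{itemize}
In each case minimality determines the coefficients up to scale. With $\bar y=1-y$, the resulting identities are $1=y+\bar y$, the four identities
\begin{align*}
1&=y^2+y\bar y+\bar y, & 1&=\bar y^2+y\bar y+y,\\
1&=y^2+2y\bar y+\bar y^2, & 1&=y^3+3y\bar y+\bar y^3,
\end{align*}
and the three identities
\begin{gather*}
y^2+\bar y=\bar y^2+y,\\
1+y^2=2y+\bar y^2,\qquad 1+\bar y^2=2\bar y+y^2 .
\end{gather*}

If $G-G'$ has three atoms, the identity $1=y+\bar y$ gives the first three differences in the statement. If it has four, two terms are positive and two are negative. Only the last three identities qualify, and their sides give the other four differences. Conversely, multiply one of these three identities, or one of
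\[
y+\bar y=1,\qquad 1+y=2y+\bar y,\qquad 1+\bar y=y+2\bar y,
\]
by any Beta density and normalize. This produces a non-identifiable mixture for each listed difference.
\end{IEEEproof}

\section{Optimal estimation rates}
\label{sec:rates}

We now turn from uniqueness to accuracy; the result is Theorem~\ref{th:rate}. For an entire function $\Phi$, let $\|\Phi\|$ be its supremum on the complex unit polydisc. For a signed measure $\nu$, let $\|\nu\|_\BL$ be the supremum of $\int g\,d\nu$ over 1-Lipschitz functions $g$ with $|g|\le1$.

In the Gamma family, a change of shape by an integer multiplies the density by a power of $y$. We therefore need to know how much cancellation is possible in a sum of powers times exponentials.

\begin{lemma}\label{lem:stab}
Let $t\ge2$, and let $\phi(z)=\sum_{j=1}^tc_jz^{\ell_j}e^{\beta_jz}$ with real $c_j,\beta_j$. Assume that $|\beta_j|<1/2$, that $\sum|c_j|\le B$, and that the $\ell_j$ are integers in $[0,L]$. Put $\nu_\ell=\sum_{j:\ell_j=\ell}c_j\delta_{\beta_j}$. Then
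\[
\|\nu_\ell\|_\BL\le C(t,L,B)\,\|\phi\|^{1/r}\qquad(0\le\ell\le L)
\]
holds with $r=2t-3$. If all $\ell_j$ are zero, it holds with $r=t-1$.
\end{lemma}

\begin{IEEEproof}
Multiplying by $e^{z/2}$, we may assume instead that $0<\beta_j<1$. Put $m=\|\phi\|$. All Taylor coefficients of $\phi$ are at most $m$ in absolute value, and we may assume that $m\le1$. Let $t_\ell$ be the number of indices with $\ell_j=\ell$. For integers $w\ge0$ and $s\in[0,1]$, define
\[
h_w(s)=\sum_{j:\ \ell_j<w,\ \beta_j>s}c_j\frac{(\beta_j-s)^{w-1-\ell_j}}{(w-1-\ell_j)!}.
\]
Then $h_0=0$ and $h_w(1)=0$. The value $h_w(0)$ is the coefficient of $z^{w-1}$ in $\phi$, so $|h_w(0)|\le m$. Also
\begin{equation}
-dh_{\ell+1}=h_\ell\,ds+\nu_\ell .
\label{eq:rec}
\end{equation}
Call $w$ {\it quiet} if $\sup|h_w|\le2^wm$.

{\it Step 1: counting sign changes.} Suppose that $h_{\ell+1}$ takes values of alternating sign, of size at least $\tau>2m$, at points $s_1<\dots<s_p$. Add the points $0$ and $1$. The increments of $h_{\ell+1}$ over the resulting $p+1$ intervals, taken open on the left, alternate in sign and have size at least $\tau/2$. If such an interval contains no atom of $\nu_\ell$, then by Eq.~\ref{eq:rec} it contains a point where $|h_\ell|\ge\tau/2$, with sign opposite to that of the increment. Deleting one entry from an alternating sequence shortens its longest alternating subsequence by at most two. So one of the following holds:
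\begin{itemize}
\item all $p+1$ intervals contain atoms, and $t_\ell\ge p+1$;
\item $h_\ell$ alternates, with size at least $\tau/2$, at no fewer than $\max(1,p+1-2t_\ell)$ points.
\end{itemize}
If $w$ is not quiet, start with $\ell+1=w$ and $p=1$, and descend. The size stays above $2m$ at each use of the dichotomy. Since $h_0=0$, the first alternative occurs at some level $\ell_0<w$. At that level $t_{\ell_0}\ge2$ and
\begin{equation}
w-\ell_0\le t_{\ell_0}-1+2\sum_{\ell_0<\ell<w}t_\ell\le2\sum_{\ell_0\le\ell<w}t_\ell-3 .
\label{eq:count}
\end{equation}

{\it Step 2: for each $\ell$ there is a quiet index $v+1$ with $\ell\le v\le\ell+r$.} If all $\ell_j$ are zero, only $\ell=0$ matters, and the first inequality in Eq.~\ref{eq:count} shows that $w=t$ is quiet. In general, put $\sigma(w)=w-2\sum_{i<w}t_i$. By Eq.~\ref{eq:count}, a non-quiet $w$ satisfies $\sigma(w)\le\sigma(\ell_0)-3$ for some $\ell_0<w$. Suppose that none of $\ell+1,\dots,w^*=\ell+2t-2$ is quiet. Then the maximum of $\sigma$ on $\{0,\dots,w^*\}$ is attained at an index at most $\ell$. It therefore exceeds $\sigma(w^*)$ by at most $2t-(2t-2)=2$. This contradicts the fact that $w^*$ is not quiet.

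{\it Step 3: testing.} Fix $\ell$, and take $v$ from Step 2. For smooth $Q$, integration by parts in Eq.~\ref{eq:rec} gives
\[
\sum_{i\le v}\int Q^{(i)}d\nu_i=\sum_{i<v}Q^{(i)}(0)h_{i+1}(0)-\int Q^{(v)}dh_{v+1}.
\]
The function $h_{v+1}$ has boundedly many polynomial pieces of bounded degree. Its total variation is therefore at most $C\sup|h_{v+1}|\le Cm$. So the left side is at most $Cm\|Q\|_{C^v[0,1]}$ in absolute value.

Let $g$ be 1-Lipschitz with $|g|\le1$, and let $0<\varepsilon\le1$. Replace $g'$ by zero within distance $2\varepsilon$ of every $\beta_j$, integrate from $g(0)$, and convolve with a smooth bump supported in $[-\varepsilon,\varepsilon]$. The result $\tilde g$ is constant near each $\beta_j$. On $[0,1]$ it satisfies $|\tilde g-g|\le C\varepsilon$ and $|\tilde g^{(i)}|\le C_i\varepsilon^{1-i}$ for $i\ge1$.

Let $Q$ be the $\ell$-fold integral of $\tilde g$ from $0$. Then $\|Q\|_{C^v[0,1]}\le C\varepsilon^{1-r}$, and the terms with $i>\ell$ on the left side vanish. For $i<\ell$, the function $Q^{(i)}$ is bounded and Lipschitz, uniformly in $\varepsilon$. Hence
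\[
\|\nu_\ell\|_\BL\le C\Bigl(\varepsilon+m\varepsilon^{1-r}+\sum_{i<\ell}\|\nu_i\|_\BL\Bigr).
\]
Take $\varepsilon=m^{1/r}$, or let $\varepsilon\to0$ if $m=0$, and use induction on $\ell$.
\end{IEEEproof}

The exponent $2t-3$ is attained even when the two signs are equally frequent. This is the case needed for two mixtures of the same order.

\begin{lemma}\label{lem:ext}
For every $k\ge2$ there is a function
\[
\phi_k(z)=e^z-1+\sum_{j=3}^{2k}c_jz^{\ell_j}e^{\beta_jz},\qquad 1\le\ell_j\le4k-6,
\]
with integers $\ell_j$ and with $k$ positive and $k$ negative coefficients in total, that vanishes to order $4k-3$ at $z=0$.
\end{lemma}

\begin{IEEEproof}
Starting from $\phi_1=e^z-1$, we construct $\phi_k$ so that
\[
\phi_k(z)=\kappa z^{4k-3}\,\E e^{Yz},
\]
where $\kappa\ne0$ and $Y$ has a compactly supported density. For $k=1$, take $Y$ uniform on $[0,1]$.

Put $m_i(c)=\E(Y-c)^i$. The function $4m_1m_3-3m_2^2$ is negative at $c=\E Y$ and positive for large $c$. Choose a zero $c>\E Y$, so that $m_1<0$, and put $c'=c+m_2/(2m_1)$. Expanding after multiplication by $e^{-cz}$ shows that
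\[
\Xi(z)=\E e^{Yz}-e^{cz}-m_1ze^{c'z}=O(z^4).
\]
Define $\phi_{k+1}=\kappa z^{4k-3}\Xi$. This adds to $\phi_k$ two terms of opposite signs, with powers $4k-3$ and $4k-2$.

It remains to check the form of $\Xi$. For a compactly supported signed measure $\rho$ of mass zero, let $I\rho$ be the measure with density $s\mapsto\rho((s,\infty))$. Then $I$ divides the transform $\int e^{sz}d\rho(s)$ by $z$ and preserves compact support. It also lowers the number of sign changes by at least one, because this density vanishes at both ends and is monotone wherever $\rho$ has one sign.

The law of $Y$ minus $\delta_c$ has at most two sign changes. After applying $I$ there is at most one, and after subtracting $m_1\delta_{c'}$ there are at most three. The resulting measure is non-zero and has transform $\Xi(z)/z=O(z^3)$. We may thus apply $I$ three more times. This gives a non-zero density of one sign, with transform $\Xi(z)/z^4$.
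\end{IEEEproof}

Let $\Theta_0$ be a compact subset of the interior of $\Theta$, and suppose that $\Theta_0$ has non-empty interior. Let $\mathcal G_k$ be the set of mixing measures with at most $k$ atoms, all in $\Theta_0$. Write $W_1$ for the Wasserstein distance, and $\overline W_1$ for the Wasserstein distance between the images of two measures in $\R^2/\Z^2$. Put $R_k^*=R_{2k,\,d(2k-1)}$. By Lemma~\ref{lem:finite}, this is a finite set that does not contain $0$.

\begin{theorem}\label{th:rate}
Define a loss $W$ and an exponent $r$ in the following settings.

(a) The statistics are algebraically independent, and no two points of $\Theta_0$ differ by an element of $R_k^*$. Here $W=W_1$ and $r=2k-1$.

(b) The family is Beta. Here $W=\overline W_1$ and $r=2k-1$.

(c) The family is Gamma, $\Theta_0$ is a box, and $W=W_1$. If the shape side is shorter than $1$, then $r=2k-1$. If $k\ge2$ and the shape side has length at least $4k-6$, then $r=4k-3$.

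In each setting there are $c,C>0$, depending on the family, $k$ and $\Theta_0$, such that for all $n\ge1$
\[
c\,n^{-1/(2r)}\le\inf_{\hat G}\sup_{G\in\mathcal G_k}\E\,W(\hat G,G)\le C\,n^{-1/(2r)},
\]
where $\hat G$ ranges over estimators based on $n$ independent samples from $f_G$.
\end{theorem}

\begin{IEEEproof}
{\it Step 1: an inverse bound.} We show that
\begin{equation}
W(G,G')^r\le C\|f_G-f_{G'}\|_{L^1(\mu)},\qquad G,G'\in\mathcal G_k.
\label{eq:inverse}
\end{equation}
Suppose not. Take a sequence of pairs with $W>0$ along which $\|f_G-f_{G'}\|_1/W^r\to0$; we suppress the sequence index. Put $t=2k$ and write
\[
f_G-f_{G'}=\sum_{j=1}^tc_je^{\theta_j\cdot x},
\]
allowing repeated atoms and zero weights. The $c_j$ are bounded. Along a subsequence, $\theta_j=\vartheta_j+\eta_j$ with fixed $\vartheta_j\in\Theta_0$ and $\eta_j\to0$.

We select distinct points $\zeta_i$ among the $\vartheta_j$ and write, on $S$,
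\begin{equation}
e^{\vartheta_j\cdot x}=y^{\ell_j}\sum_i\kappa_{ij}e^{\zeta_i\cdot x},
\label{eq:basis}
\end{equation}
with constants $\kappa_{ij}$. The factor $y^{\ell_j}$ is present only in (c), where $y=-x_2$; in (a) and (b) we put $\ell_j=0$.
\begin{itemize}
\item In (a), the $\zeta_i$ are the distinct $\vartheta_j$.
\item In (b), the $e^{\zeta_i\cdot x}$ form a basis of the span of the $e^{\vartheta_j\cdot x}$ on $S$. By Lemma~\ref{lem:mono}(a), $\kappa_{ij}=0$ unless $\zeta_i-\vartheta_j\in\Z^2$.
\item In (c), the $\zeta_i$ are the points of least shape in each class modulo $\Z\times\{0\}$, and $\ell_j$ is the excess shape of $\vartheta_j$. If the shape side is shorter than $1$, all $\ell_j$ are zero.
\end{itemize}
Then $f_G-f_{G'}=\sum_ie^{\zeta_i\cdot x}\Phi_i(x)$ on $S$, where
\[
\Phi_i(x)=\sum_jc_j\kappa_{ij}y^{\ell_j}e^{\eta_j\cdot x}
\]
is an entire function of $x$. Put $m=\max_i\|\Phi_i\|$ and
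\[
\nu_{i,\ell}=\sum_{j:\ell_j=\ell}c_j\kappa_{ij}\delta_{\eta_j}.
\]

We first bound $W$ in terms of $m$. Choose a unit vector $e$ with $|e\cdot v|\ge c|v|$ for every difference $v=\eta_j-\eta_{j'}$ and every coordinate vector $v$. A random unit vector has this property with positive probability, for some $c=c(t,d)>0$. Apply Lemma~\ref{lem:stab} to $z\mapsto\Phi_i(ze)$. Projection onto $e$ is bi-Lipschitz on the $\eta_j$, and in (c) the factor $y$ becomes $z$ times a number bounded away from $0$. We obtain $\|\nu_{i,\ell}\|_\BL\le Cm^{1/r}$ far enough along the sequence.

Now let $g$ be 1-Lipschitz with $g(\vartheta_1)=0$, and $\Z^2$-periodic in (b). Then
\[
\int g\,d(G-G')=\sum_{i,\ell}\int(ge^\psi)(\zeta_i+\ell e_1+\eta)\,d\nu_{i,\ell}(\eta),
\]
where $e_1$ is the first coordinate vector. In (a) and (c) this is a regrouping of terms. In (b) it follows from periodicity and from
\[
e^{\psi(\vartheta_j+\eta)}=\sum_i\kappa_{ij}e^{\psi(\zeta_i+\eta)},
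\]
which is Eq.~\ref{eq:basis} integrated against $e^{\eta\cdot x}d\mu$. Since $\psi$ is smooth near $\Theta_0$, Kantorovich duality gives $W^r\le Cm$. Hence $m>0$ and $\|f_G-f_{G'}\|_1/m\to0$.

We next pass to a limit. In each variable $x_p$, the function $\Phi_i$ is annihilated by $\prod_j(\partial_p-\eta_{j,p})^{\ell_j+1}$. These operators have the fixed order $T=\sum_j(\ell_j+1)$, and their roots tend to zero. Their fundamental solutions therefore converge locally uniformly to $x_p^a/a!$, $0\le a<T$. Expand $\Phi_i/m$ in products of fundamental solutions. The coefficients are derivatives at the origin, which are bounded by Cauchy's estimates. So along a subsequence $\Phi_i/m$ converges, locally uniformly on $\mathbb C^d$, to a real polynomial $P_i$ of degree less than $T$ in each variable. Moreover $\max_i\|P_i\|=1$. By Fatou's lemma and continuity,
\[
\sum_iP_i(x)e^{\zeta_i\cdot x}=0\quad\text{on }S.
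\]

In (b) and (c), Lemma~\ref{lem:mono} forces all $P_i=0$. In (a) we have $T=2k$, so this sum belongs to $\mathcal E_{2k,\,d(2k-1)}$. It vanishes on $M$ by Eq.~\ref{eq:transfer}. No two $\zeta_i$ differ by an element of $R_k^*$, so each of its minimal relations has a single term. Every $P_i$ then vanishes on $M$, and is zero by the choice of $M$. This contradiction proves Eq.~\ref{eq:inverse}.

{\it Step 2: the upper bound.} The sets $\{f_G>f_{G'}\}$ belong to the definable family of sets $\{F>0\}$, $F\in\mathcal E_{2k,0}$. They have finite VC dimension by (T1). For a class of densities with this property, the minimum distance estimator $\hat G\in\mathcal G_k$ satisfies $\E\|f_{\hat G}-f_G\|_1\le Cn^{-1/2}$ uniformly in $G$~\cite[Chs.~4 and~6]{dl}. Eq.~\ref{eq:inverse} and Jensen's inequality give the upper bound.

{\it Step 3: the lower bound.} When $r=2k-1$, take $\phi(z)=(1-e^z)^{2k-1}$ and $z=\varepsilon x_1$, and let $\theta_0$ be an interior point of $\Theta_0$. In the remaining case, take $\phi=\phi_k$ from Lemma~\ref{lem:ext} and $z=\varepsilon y$. There, let $\theta_0$ have the least shape in the box and a rate in the interior of the rate side. In both cases write
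\[
e^{\theta_0\cdot x}\phi(z)=A^+-A^-,
\]
where $A^+$ and $A^-$ collect the $k$ positive and the $k$ negative terms. For small $\varepsilon$, normalizing $A^\pm$ gives mixtures with mixing measures $G^\pm\in\mathcal G_k$.

We have $|\phi(z)|\le C|z|^re^{C|z|}$ and $A^++A^-\ge e^{\theta_0\cdot x}$. Since $\theta_0$ is interior to $\Theta$,
\[
\int\bigl(\sqrt{A^+}-\sqrt{A^-}\bigr)^2d\mu\le\int e^{\theta_0\cdot x}\phi(z)^2\,d\mu\le C\varepsilon^{2r}.
\]
The larger of the two total masses is at least $e^{\psi(\theta_0)}/2$. So the squared Hellinger distance between $f_{G^+}$ and $f_{G^-}$ is also $O(\varepsilon^{2r})$.

One of $G^\pm$ has mass bounded below at $\theta_0$, while every atom of the other is at distance at least $\varepsilon$ from $\theta_0$. In (b) this remains true modulo $\Z^2$. Hence $W(G^+,G^-)\ge c\varepsilon$. Choose $\varepsilon$ to be a small multiple of $n^{-1/(2r)}$, and apply Le Cam's two-point inequality~\cite[Thm.~2.2]{tsy}.
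\end{IEEEproof}

The condition in (a) holds for every sufficiently small ball. It also holds for a union of small balls around any points whose differences avoid $R_k^*$.

For two components, accuracy $\varepsilon$ in the worst case takes order $\varepsilon^{-6}$ samples for Beta mixtures, with parameters taken modulo $\Z^2$. It takes order $\varepsilon^{-10}$ samples for Gamma mixtures on a box whose shape side has length at least $2$. The gap is not caused by the different losses. The two Gamma measures in Step 3 put almost all their mass on a common shape and on rates $\varepsilon$ apart, so they remain at distance of order $\varepsilon$ modulo $\Z^2$.

\section{Conclusion}

The integer-difference criterion for two Beta components is one instance of a general theorem. In every non-flat exponential family, identifiability of $k$-component mixtures can fail only at finitely many parameter differences, and their number is bounded in terms of $k$ and $d$. A new score model of this type therefore inherits an identifiability guarantee from a simple condition on its support.

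Resonances also affect accuracy. In the Beta family they create ambiguity between components, but modulo the lattice they do not slow estimation. In the Gamma family they create no ambiguity, but on wide boxes they change the minimax exponent from $1/(4k-2)$ to $1/(8k-6)$.

Several questions remain open. Our bound $N(k,d)$ is not explicit, and the general proof does not compute $R_k$. The rate theorem does not cover algebraically dependent statistics, such as those of the Gaussian family with unknown variance, or Gamma boxes of intermediate width. Finally, the rates are attained by a minimum distance estimator. We make no claim about its computational cost, or about the convergence of EM.

\begin{thebibliography}{99}
\bibitem{arazo} E. Arazo, D. Ortego, P. Albert, N. E. O'Connor, and K. McGuinness, ``Unsupervised label noise modeling and loss correction,'' in {\it Proc. ICML}, 2019.
\bibitem{amk} W. Ahmad, E. Murphy, and V. A. Krylov, ``Similarity-based outlier detection for noisy object re-identification using Beta mixtures,'' arXiv:2509.08926, 2025.
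\bibitem{ahmad82} K. E. Ahmad and E. K. Al-Hussaini, ``Remarks on the non-identifiability of mixtures of distributions,'' {\it Ann. Inst. Statist. Math.}, vol. 34, 1982.
\bibitem{teicher} H. Teicher, ``Identifiability of finite mixtures,'' {\it Ann. Math. Statist.}, vol. 34, 1963.
\bibitem{ys} S. J. Yakowitz and J. D. Spragins, ``On the identifiability of finite mixtures,'' {\it Ann. Math. Statist.}, vol. 39, 1968.
\bibitem{bn} O. Barndorff-Nielsen, ``Identifiability of mixtures of exponential families,'' {\it J. Math. Anal. Appl.}, vol. 12, 1965.
\bibitem{kent} J. T. Kent, ``Identifiability of finite mixtures for directional data,'' {\it Ann. Statist.}, vol. 11, 1983.
\bibitem{ng} H. D. Nguyen and M. Gupta, ``On the identifiability of Dirichlet mixture models,'' arXiv:2603.21914, 2026.
\bibitem{amr} E. S. Allman, C. Matias, and J. A. Rhodes, ``Identifiability of parameters in latent structure models with many observed variables,'' {\it Ann. Statist.}, vol. 37, 2009.
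\bibitem{mm} A. Massarenti and M. Mella, ``Bronowski's conjecture and the identifiability of projective varieties,'' arXiv:2210.13524.
\bibitem{bc} A. Taveira Blomenhofer and A. Casarotti, ``Nondefectivity of invariant secant varieties,'' arXiv:2312.12335.
\bibitem{hk} P. Heinrich and J. Kahn, ``Strong identifiability and optimal minimax rates for finite mixture estimation,'' {\it Ann. Statist.}, vol. 46, 2018.
\bibitem{wy} Y. Wu and P. Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' {\it Ann. Statist.}, vol. 48, 2020.
\bibitem{doss} N. Doss, Y. Wu, P. Yang, and H. H. Zhou, ``Optimal estimation of high-dimensional Gaussian location mixtures,'' {\it Ann. Statist.}, vol. 51, 2023.
\bibitem{wei} Y. Wei, S. Mukherjee, and X. Nguyen, ``Minimum $\Phi$-distance estimators for finite mixing measures,'' arXiv preprint, 2023.
\bibitem{hp} M. Hardt and E. Price, ``Tight bounds for learning a mixture of two Gaussians,'' in {\it Proc. STOC}, 2015.
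\bibitem{hn} N. Ho and X. Nguyen, ``Convergence rates of parameter estimation for some weakly identifiable finite mixtures,'' {\it Ann. Statist.}, vol. 44, 2016.
\bibitem{zilber} B. Zilber, ``Exponential sums equations and the Schanuel conjecture,'' {\it J. London Math. Soc.}, vol. 65, 2002.
\bibitem{kz} J. Kirby and B. Zilber, ``The uniform Schanuel conjecture over the real numbers,'' {\it Bull. London Math. Soc.}, vol. 38, 2006.
\bibitem{as} K. Atkinson and A. Sharma, ``A partial characterization of poised Hermite--Birkhoff interpolation problems,'' {\it SIAM J. Numer. Anal.}, vol. 6, 1969.
\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' {\it J. Amer. Math. Soc.}, vol. 9, 1996.
\bibitem{dm} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' {\it Israel J. Math.}, vol. 85, 1994.
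\bibitem{dries} L. van den Dries, {\it Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{ax} J. Ax, ``On Schanuel's conjectures,'' {\it Ann. of Math.}, vol. 93, 1971.
\bibitem{dkr} J. P. D'Angelo, \v{S}. Kos, and E. Riehl, ``A sharp bound for the degree of proper monomial mappings between balls,'' {\it J. Geom. Anal.}, vol. 13, 2003.
\bibitem{dl} L. Devroye and G. Lugosi, {\it Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{tsy} A. B. Tsybakov, {\it Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
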